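# A Short Proof of Indexability for Two-State Restless Bandits with Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A site evolves as a two-state Markov chain that visits do not influence. A visit reveals the state exactly and earns a reward in one of the two states, and nothing is observed between visits. Le Ny, Dahleh and Feron showed that this restless bandit is indexable under the discounted criterion, and found its Whittle index in closed form. We give a short proof of their theorem, for all transition matrices and all discount factors below one. An affine rescaling turns Bellman's equation into that of a deterministic stopping problem with one parameter. Evaluating it at the two beliefs where the state is certain gives both indexability and a single formula for the index. Cases on the transition matrix appear only when this formula is expanded into the published expressions.

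## 1 Introduction

A fleet of vehicles monitoring many sites must choose its next visits from outdated information. A transmitter choosing among fading channels has the same difficulty. Whittle's approach to such problems [Whi88] considers each site alone, offers a subsidy for leaving it unvisited, and ranks the sites by the subsidy at which a visit ceases to be worthwhile. This requires *indexability*: raising the subsidy must never make a visit worthwhile again.

We consider sites that are two-state Markov chains, observed perfectly when visited and not at all otherwise. Their indexability and discounted index were established by Le Ny, Dahleh and Feron [LDF07, Theorem 5.5], and independently by Liu and Zhao [LZ10]. Both proofs use convexity of the value function to show that a threshold policy is optimal. They then solve for the value function in cases that depend on the sign of the correlation and the position of the threshold. The first proof computes the threshold and checks its monotonicity piece by piece, while the second bounds the discounted passive time. A third route checks partial conservation law conditions on threshold policies and invokes Niño-Mora's general verification theorem [NM20]; see [NM26, Section 5.2] for an account of its use on this model.

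The proof of indexability given here needs no convexity, no prior threshold result, no evaluation of policies and no verification theorem. The value of a visit is an affine function of the belief. Once its slope and intercept are normalized, the subsidy acts through a single number $z$, and the passive set visibly grows with $z$. The subsidy is then tied to $z$ by the two beliefs at which a visit brings no information.

Several ingredients have precedents. Calibrating a stopping problem against a constant income is Gittins' idea [Git79]. Akbarzadeh and Mahajan [AM19] use a stopping argument to prove indexability when activation restarts the bandit from a fixed distribution; here that distribution depends on the belief. The comparison of the two actions at beliefs $0$ and $1$ appears in [LZ10], where it gives the existence of a threshold, and we also use crossing times as they do. Our equations (8) are discounted analogues of the dual constraints of Guha, Munagala and Shi [GMS10, Section 2.2], who treat average reward with positive correlation. The contribution of this paper is the rescaling, together with the sign argument of Theorem 3.3.

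Section 2 states the problem. Section 3 proves indexability and the general formula, and then expands the formula into its explicit form.

## 2 Problem Formulation

Fix a discount factor $0\le\alpha<1$, a reward $R>0$ and a subsidy $\lambda\in\mathbb R$. The site moves to state $s_1$ with probability $P_{11}$ from $s_1$, and with probability $P_{21}$ from $s_2$. These two numbers are arbitrary in $[0,1]$. Let $p\in[0,1]$ be the belief, that is, the conditional probability that the current state is $s_1$.

The *active* action earns $pR$ in expectation. It leads to the belief $P_{11}$ with probability $p$, and to $P_{21}$ otherwise. The *passive* action earns $\lambda$ and leads to the belief
$$fp:=P_{21}+sp,\qquad s:=P_{11}-P_{21}\in[-1,1].$$
Note that $f0=P_{21}$ and $f1=P_{11}$.

The only outside result we use is the basic theorem of discounted dynamic programming with bounded rewards [Ber01]. The optimal value function $J$ is bounded, it satisfies
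$$
J=\max\{Q^0,Q^1\},\qquad
\begin{aligned}
Q^0(p)&=\lambda+\alpha J(fp),\\
Q^1(p)&=pR+\alpha pJ(P_{11})+\alpha(1-p)J(P_{21}),
\end{aligned}
\tag{1}
$$
and an action is optimal exactly when it attains the maximum. All three functions depend on $\lambda$. The passive set is $\mathcal P(\lambda)=\{p: Q^0(p)\ge Q^1(p)\}$.

**Definition 2.1.** The bandit is *indexable* if $\mathcal P(\lambda)$ grows, in the sense of inclusion, from $\emptyset$ to $[0,1]$ as $\lambda$ runs from $-\infty$ to $+\infty$. Its *Whittle index* is then $\lambda(p)=\inf\{\lambda: p\in\mathcal P(\lambda)\}$.

## 3 Indexability and Computation of the Indices

### 3.1 Preliminaries

Consider a belief $q$ that drifts under $f$. We receive $(1-\alpha)z$ per period until we stop, and on stopping we receive the current belief. If we must wait at least one period, the value is
$$
H_z(q)=\sup_{1\le n\le\infty}\big\{(1-\alpha^n)z+\alpha^nf^nq\big\},\qquad z\in\mathbb R,\ q\in[0,1],
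\tag{2}
$$
where the term $n=\infty$ is $z$. Define also
$$
g(q)=\min\Big\{q,\ \frac{q-\alpha fq}{1-\alpha}\Big\}.
\tag{3}
$$
The function $g$ is strictly increasing, being the minimum of two affine functions with positive slopes.

**Lemma 3.1.**

1. *$H_z$ is the only bounded function on $[0,1]$ satisfying*
$$
H(q)=(1-\alpha)z+\alpha\max\{fq,\ H(fq)\}.
\tag{4}
$$
2. *$H_z(q)$ is strictly increasing in $z$ and equals $q$ at $z=g(q)$. Consequently*
$$
\operatorname{sgn}\big(H_z(q)-q\big)=\operatorname{sgn}\big(z-g(q)\big).
\tag{5}
$$

*Proof.* Separating the term $n=1$ from the others in (2) gives (4). The right side of (4) is a contraction in the supremum norm, which gives uniqueness.

Every term of (2) has slope at least $1-\alpha$ in $z$, so $H_z(q)$ is strictly increasing in $z$. Put $\delta=fq-q$ and $\delta^+=\max\{\delta,0\}$. Then
$$
g(q)=q-\frac{\alpha\delta^+}{1-\alpha},\qquad f^nq-q=(1+s+\dots+s^{n-1})\,\delta\le n\delta^+,
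$$
because the geometric sum lies in $[0,n]$. At $z=g(q)$, the $n$th term of (2) is therefore at most
$$
q-(\alpha+\dots+\alpha^n)\delta^++n\alpha^n\delta^+\le q,
$$
and the term $n=\infty$ is $g(q)\le q$. The value $q$ is attained at $n=1$ if $\delta\ge0$, and at $n=\infty$ if $\delta\le0$. □

The next lemma identifies the subsidy problem with this stopping problem.

**Lemma 3.2.** *For every $\lambda\in\mathbb R$ there are $c>0$ and $z\in\mathbb R$ such that*
$$
Q^0(q)-Q^1(q)=c\,\big(H_z(q)-q\big)\qquad\text{for all }q\in[0,1].
\tag{6}
$$

*Proof.* Write $Q^1(q)=cq+d$, where $c=R+\alpha\big(J(P_{11})-J(P_{21})\big)$.

To see that $c>0$, let $\omega=\sup J-\inf J$ be the oscillation of $J$. The oscillation of a maximum of two functions is at most the larger of their oscillations. So (1) gives $\omega\le\max\{\alpha\omega,|c|\}$, and hence $\omega\le|c|$. It follows that $c\ge R-\alpha|c|$, which is impossible for $c\le0$.

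Now set $H=(Q^0-d)/c$. Then $J(q)=d+c\max\{q,H(q)\}$, and substituting this in the definition of $Q^0$ gives
$$
H(q)=\frac{\lambda-(1-\alpha)d}{c}+\alpha\max\{fq,\ H(fq)\}.
$$
This is (4) for a suitable $z$. Since $H$ is bounded, $H=H_z$, and (6) follows. □

### 3.2 Indexability

**Theorem 3.3.** *The bandit of Section 2 is indexable, and its Whittle index is*
$$
\lambda(p)=\frac{u}{u+v}\,R,\qquad\text{where}\quad u=H_{g(p)}(0),\quad v=1-H_{g(p)}(1).
\tag{7}
$$
*At belief $p$, only the active action is optimal if $\lambda<\lambda(p)$, only the passive action is optimal if $\lambda>\lambda(p)$, and both are optimal if $\lambda=\lambda(p)$.*

*Proof.* Fix $p$. We have $g(0)\le g(p)\le g(1)$, with at least one inequality strict. So (5) gives $u\ge0$, $v\ge0$ and $u+v>0$.

Let $\lambda$ be any real number, and take $c$ and $z$ from Lemma 3.2. At $q=0$ and $q=1$ both actions lead to the same next belief, so the left side of (6) equals $\lambda$ and $\lambda-R$ respectively. Thus
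$$
\lambda=c\,H_z(0),\qquad R-\lambda=c\,\big(1-H_z(1)\big),
\tag{8}
$$
and therefore
$$
(u+v)\lambda-uR=c\,\Big[v\,H_z(0)-u\,\big(1-H_z(1)\big)\Big].
$$
As a function of $z$, the bracket is strictly increasing by Lemma 3.1. At $z=g(p)$ it equals $vu-uv=0$. Combining this with (5) and (6), we obtain
$$
\operatorname{sgn}\Big(\lambda-\frac{uR}{u+v}\Big)=\operatorname{sgn}\big(z-g(p)\big)=\operatorname{sgn}\big(Q^0(p)-Q^1(p)\big).
$$
In particular, $p\in\mathcal P(\lambda)$ if and only if $\lambda\ge uR/(u+v)$. This number does not depend on $\lambda$ and lies in $[0,R]$, so all the assertions follow. □

It remains to write out $u$ and $v$. Given $p$, call an integer $n\ge1$ a *crossing time* for $q$ if
$$f^jq\le p\ \text{ for }1\le j<n,\qquad f^nq\ge p.$$
Call $\infty$ a crossing time if $f^jq\le p$ for all $j\ge1$.

**Lemma 3.4.** *If $z=g(p)$, every crossing time for $q$ attains the supremum in (2).*

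*Proof.* By (5) and the monotonicity of $g$, the quantity $\max\{r,H_z(r)\}$ equals $H_z(r)$ for $r\le p$ and equals $r$ for $r\ge p$. For a finite crossing time $n$, apply (4) $n$ times. For an infinite one, (4) gives $H_z(q)=(1-\alpha^j)z+\alpha^jH_z(f^jq)$ for every $j$, and the right side tends to $z$. □

Below, $n_0$ and $n_1$ denote crossing times for $0$ and $1$. Let $I=P_{21}/(1-s)$, with $I=0$ if $s=1$. Then
$$
f^nq=I+s^n(q-I),\qquad fp-p=(1-s)(I-p).
\tag{9}
$$
The fixed point $I$ and all iterates $f^nq$ with $n\ge1$ lie in the closed interval with endpoints $P_{11}$ and $P_{21}$. By (9), the two branches of $g$ correspond to $p\ge I$ and $p\le I$.

### 3.3 Case $p\ge I$

Here $z=g(p)=p$, and the crossing times can be read from (9). If $s>0$, the iterates of $0$ never exceed $I$. If $s<0$, the first iterate of $1$ is $P_{11}<I$, and the largest is the second, $fP_{11}\in(I,P_{21}]$. Lemma 3.4 gives the following values.

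| Range | $n_0$ | $n_1$ | $u=H_p(0)$ | $1-v=H_p(1)$ |
|---|---|---|---|---|
| $p\ge\max\{P_{11},P_{21}\}$ | $\infty$ | $\infty$ | $p$ | $p$ |
| $s>0,\ I\le p<P_{11}$ | $\infty$ | $1$ | $p$ | $p+\alpha(P_{11}-p)$ |
| $s<0,\ fP_{11}\le p<P_{21}$ | $1$ | $\infty$ | $p+\alpha(P_{21}-p)$ | $p$ |
| $s<0,\ I\le p<fP_{11}$ | $1$ | $2$ | $p+\alpha(P_{21}-p)$ | $p+\alpha^2(P_{21}+sP_{11}-p)$ |

### 3.4 Case $p\le I$

Put $\gamma=1-\alpha s>0$. Now $z=g(p)$ satisfies
$$
(1-\alpha)z=\gamma p-\alpha P_{21}=1-\alpha P_{11}-\gamma(1-p).
\tag{10}
$$
If $p\le P_{21}$, we can take $n_0=1$, which gives $u=\gamma p$. If $p\le P_{11}$, we can take $n_1=1$, which gives $v=\gamma(1-p)$. When both conditions hold, $u/(u+v)=p$. Two ranges remain.

If $P_{11}<p<I$, then $s<0$, $u=\gamma p$ and $n_1=2$. Hence
$$1-v=(1+\alpha)(\gamma p-\alpha P_{21})+\alpha^2(P_{21}+sP_{11}).$$
Since $1+\alpha P_{21}-\alpha^2sP_{11}=\gamma(1+\alpha P_{11})$, we get
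$$
u=\gamma p,\qquad u+v=\gamma\big(1-\alpha(p-P_{11})\big).
\tag{11}
$$

If $P_{21}<p<I$, then $0<s<1$ and $v=\gamma(1-p)$. The first $n$ with $f^n0=I(1-s^n)\ge p$ is $n_0=k+2$, where we define
$$
\begin{gathered}
k=\Big\lceil\frac{\ln(1-p/I)}{\ln s}\Big\rceil-2,\qquad B_k=1-\alpha^{k+2},\qquad C_k=\alpha-\alpha^{k+2},\\
A_k=\frac{(1-\alpha P_{11})B_k+\alpha^{k+2}(1-\alpha)f^{k+1}P_{21}}{1-\alpha s}.
\end{gathered}
\tag{12}
$$
Thus $u=B_kz+\alpha^{k+2}f^{k+1}P_{21}$. The last expression in (10) and the identity $B_k-C_k=1-\alpha$ give
$$
(1-\alpha)u=\gamma\big(A_k-(1-p)B_k\big),\qquad (1-\alpha)v=\gamma(1-p)(B_k-C_k).
\tag{13}
$$

### 3.5 Expression of the Indices

We can now state the theorem of [LDF07] in its explicit form.

**Theorem 3.5.** *Let $0\le\alpha<1$, $R>0$ and $P_{11},P_{21}\in[0,1]$. Put $s=P_{11}-P_{21}$ and $I=P_{21}/(1-s)$, with $I=0$ if $s=1$. The bandit of Section 2 is indexable, and its index at $p\in[0,1]$ is as follows.*

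1. *If $p\le\min\{P_{11},P_{21}\}$ or $p\ge\max\{P_{11},P_{21}\}$, then $\lambda(p)=pR$.*

2. *If $P_{21}<p<P_{11}$, then, with $k,A_k,B_k,C_k$ as in (12),*
$$
\frac{\lambda(p)}R=
\begin{cases}
\dfrac{p}{1-\alpha(P_{11}-p)} & \text{if } p\ge I,\\[3mm]
\dfrac{A_k-(1-p)B_k}{A_k-(1-p)C_k} & \text{if } p<I.
\end{cases}
$$

3. *If $P_{11}<p<P_{21}$, then*
$$
\frac{\lambda(p)}R=
\begin{cases}
\dfrac{p+\alpha(P_{21}-p)}{1+\alpha(P_{21}-p)} & \text{if } p\ge fP_{11},\\[3mm]
\dfrac{p+\alpha(P_{21}-p)}{1+\alpha(1-\alpha)(P_{21}-p)-\alpha^2P_{11}s} & \text{if } I\le p<fP_{11},\\[3mm]
\dfrac{p}{1-\alpha(p-P_{11})} & \text{if } p<I.
\end{cases}
$$

*Proof.* Indexability is Theorem 3.3. The formulas are (7) with the values of $u$ and $v$ found above. Part 1 uses the first row of the table and the paragraph following (10). Part 2 uses the second row and (13). Part 3 uses the last two rows and (11). □

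*Remark.* The statement in [LDF07] lists $s=0$ and $s=\pm1$ separately, and all three cases are included here.

- For $s=0$, part 1 applies to every $p$.
- For $s=1$, part 2 gives $pR/(1-\alpha(1-p))$.
- For $s=-1$, we have $I=1/2$ and $fP_{11}=1$. Part 3 gives $\frac{\alpha+p(1-\alpha)}{1+\alpha(1-\alpha)(1-p)}R$ for $p\ge1/2$, and $\frac{p}{1-\alpha p}R$ for $p<1/2$.

At $p=0$ and $p=1$ these expressions agree with part 1.

## 4 Conclusion

For a two-state site observed exactly when visited, the discounted subsidy problem is a rescaled deterministic stopping problem. Indexability and the index formula (7) follow by evaluating this identity at the two certain beliefs. The optimality of threshold policies, with which the proofs in [LDF07, LZ10] begin, is now a consequence: by (5) and (6), the passive set is a sublevel set of the increasing function $g$. The argument relies on there being two states, since it is then that a shift and a scaling suffice to normalize the value of a visit.
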